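# A Counting Proof of the PAC Bound for Reinforcement Learning with Markov Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ronca, Licks and De Giacomo (2022) learn in non-Markov decision processes by coupling an automata learner with a Markov reinforcement learning agent. Their main theorem says that the combination is PAC whenever the two modules are. We give a short and complete proof, which cuts the run into rounds of equal length and counts them by linearity of expectation. The theorem cannot be proved verbatim: its printed bound of $O(N\lceil E/K\rceil)$ episodes is false, and its algorithm can stall under the stated assumptions. After adding periodic restarts of the agent, we prove the bound $N(K+1)E$ with the original confidence parameters. We also show that this order is exact for the algorithm.

## 1 Introduction

In non-Markov Reinforcement Learning (RL), the effect of an action may depend on the entire history. If a finite automaton can track the relevant part of the history, its states form a Markov Decision Process (MDP), and standard RL applies. [Ronca et al., 2022] learn the automaton and the policy together. A Markov agent acts on the part of the automaton known so far, and the episodes that leave this part supply the data for extending it.

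Their Theorem 3 combines three bounds on the modules. The automata learner goes through at most $N$ hypotheses. It settles a frontier node after $K$ visits on average. The agent either finds a good policy or visits the frontier within $E$ episodes. The theorem gives failure probability $\delta/2$ to the learner and $\delta/(2N)$ to the agent, and claims success with probability $1-\delta$ using

$$O\big(N\cdot\lceil E/K\rceil\big) \tag{1}$$

episodes.

**Bound (1) is false.** Obtaining $K$ visits at $E$ episodes each takes $KE$ episodes, so the quotient has to be a product. Moreover, the agent is only assumed to visit the frontier once, so it has to be restarted to produce further visits. We prove the theorem with these two corrections, and Section 5 justifies them by counterexamples. A few conventions left implicit in the original are pointed out where they arise.

The only earlier argument we know is the proof sketch in [Ronca et al., 2022]. It has one stage per hypothesis, and it needs some frontier node to collect $K$ visits in every stage. Completing it directly calls for a pigeonhole argument over the frontier, a tail bound on the number of visits, and a union bound over all calls to the agent. Our proof needs neither the stages nor these three steps. We count the rounds of $E$ episodes that involve the frontier, once for the whole run, and we return the policy of a random one of the other rounds. The analysis consists of two inequalities, (2) and (3) below.

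The modules and the way they interact are due to [Ronca et al., 2022], who build on [Ronca and De Giacomo, 2021] and on the learner of [Balle et al., 2014]. Charging exploration to a global budget of visits is standard in Markov RL [Kearns and Singh, 2002; Brafman and Tennenholtz, 2002; Strehl et al., 2009]. Waiting for an uneventful block of trials is a classical route from mistake bounds to PAC bounds [Angluin, 1988], and selecting the output at a random time comes from online-to-batch conversion [Helmbold and Warmuth, 1995]. Inequality (3) uses the usual argument for Wald's identity. Later work on the same processes, such as [Cipollone et al., 2023; Deb et al., 2024; Murjani and Patel, 2026], concerns offline data, where the learner does not explore.

Our proof uses the assumptions on the two modules and no result from these papers.

## 2 Preliminaries

**Non-Markov Decision Processes.** Fix finite sets $A$ of actions, $O$ of observations and $R$ of non-negative rewards, and a termination symbol $\zeta$. A *history* is a string in $(AOR)^*$. A *Non-Markov Decision Process* (NMDP) $\mathcal P$ gives, for each history $h$ and action $a$, a distribution $\mathbf D(\cdot\mid h,a)$ on $OR\cup\{\zeta\}$. An *episode* starts from the empty history and ends at $\zeta$.

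A *policy* maps histories to distributions on actions, and episodes end almost surely under every policy. The *value* of a policy is the expected total reward of an episode. A policy is *$\epsilon$-optimal* if its value is within $\epsilon$ of the best one. In an MDP, $\mathbf D$ depends on the history only through the last observation, called the state.

**Episodic RL.** An algorithm *solves* the Episodic RL problem for $\mathcal P$ and $\epsilon$ if, after playing some episodes, it returns an $\epsilon$-optimal policy.

**Automata.** A probabilistic deterministic finite automaton has an initial state, a deterministic transition function $\tau$, and a distribution $\lambda(\cdot\mid s)$ on symbols for each state $s$. It generates a string by drawing symbols and following their transitions until it draws a terminating symbol.

## 3 Markov Abstractions

**Definition 1.** A *Markov abstraction* of $\mathcal P$ is a map $\alpha$ from histories to a finite set $S$ such that:

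1. $\mathbf D(\cdot\mid h,a)$ depends only on $\alpha(h)$ and $a$;
2. $\alpha(haor)=\tau(\alpha(h),aor)$ for some function $\tau$.

We write $\mathbf D(\cdot\mid s,a)$ for the distribution shared by the histories mapped to $s$. The *target automaton* $\mathcal A$ has states $S$, transitions $\tau$, and $\lambda(ax\mid s)=\mathbf D(x\mid s,a)/|A|$. It generates the episodes of the uniform policy. The *induced MDP* $\mathcal M^\alpha$ also has states $S$. On action $a$ in state $s$, it draws from $\mathbf D(\cdot\mid s,a)$. It stops on $\zeta$, and on $or$ it pays $r$ and moves to $\tau(s,aor)$. Both start at the image of the empty history.

[Ronca et al., 2022] require only the first condition and assert the second in their Theorem 2. It does not follow, and without it the target automaton named in their main theorem may not exist (Section 5). Whenever that automaton does exist, the map from histories to its states satisfies both conditions, because $\mathbf D=|A|\lambda$. Thus Definition 1 covers every process for which their statement has a meaning.

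The next fact is standard, cf. [Hutter, 2016].

**Lemma 1.** *If a policy $\pi$ on $S$ is $\epsilon$-optimal for $\mathcal M^\alpha$, then $\pi\circ\alpha$ is $\epsilon$-optimal for $\mathcal P$.*

*Proof.* The two policies generate the same distribution of rewards, so it suffices to compare optimal values. The best expected reward over the next $n$ steps satisfies $v_0=0$ and
$$v_{n+1}(h)=\max_a\sum_{o,r}\mathbf D(or\mid h,a)\big(r+v_n(haor)\big).$$
By induction, $v_n(h)$ equals the corresponding quantity of $\mathcal M^\alpha$ at $\alpha(h)$. Rewards are non-negative, so the optimal values are the suprema over $n$, and they agree. ∎

## 4 The PAC Bound for Non-Markov RL

Fix an NMDP $\mathcal P$ with a Markov abstraction $\alpha$ on $S$ and target $\mathcal A$. We restate the assumptions of [Ronca et al., 2022] on each module, and then put the modules together.

### 4.1 First Module: Automata Learning

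The learner maintains a *hypothesis*, which is a rooted deterministic graph with *safe* and *candidate* nodes. A safe node has an outgoing edge for every symbol in $AOR$, and a candidate has none. An episode *reaches* a candidate if one of its prefixes leads there from the root.

Each new hypothesis comes from *resolving* one candidate. Either the candidate is promoted to a safe node with fresh candidates as successors, or it is deleted and its incoming edge is redirected to a safe node. Nothing else changes, a property called *incrementality*. A hypothesis is *sound* if its safe nodes can be identified with distinct states of $\mathcal A$, respecting the root and the edges between safe nodes.

As in the original, the learner ignores how actions are chosen at safe nodes. That is, its guarantees apply to any stream of episodes of $\mathcal P$ in which actions are uniform once a candidate is reached.

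**Guarantees 1.** *With failure parameter $\delta$, the learner satisfies the following.*

- *(Soundness) With probability at least $1-\delta$, all hypotheses are sound.*
- *(Liveness) Each candidate is reached by at most $K(\mathcal A,\delta)$ episodes in expectation before it is resolved.*
- *(Boundedness) There are at most $N(\mathcal A)$ hypotheses.*
- *(Cost) An episode of length $\ell$ takes time $T_{\rm s}(\mathcal A,\delta,\ell)$.*

Candidates are random objects, so we make liveness precise by numbering them in the order in which they are first reached. Let $V_j$ count the episodes that reach the $j$-th one, with $V_j=0$ if there is none. Liveness says that $\mathbb E[V_j]\le K$ for every $j$.

**Lemma 2.** *Over the whole stream, the expected number of episodes that reach a candidate is at most $(N-1)K$.*

*Proof.* By liveness, it suffices to show that almost surely at most $N-1$ candidates are ever reached. Suppose that, with positive probability, $N$ of them are reached in the first $n$ episodes. Switch to the uniform policy after episode $n$. While one of these candidates is unresolved, the prefix that reached it still leads to it, and this prefix has a fixed positive probability in every episode. Liveness excludes infinitely many visits, so all $N$ candidates are almost surely resolved. This gives $N+1$ hypotheses, contradicting boundedness. ∎

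### 4.2 Second Module: Markov RL

The agent is confined to a subset $S'$ of the states of an MDP. Its policies are defined on $S'$, and we complete them with uniform actions elsewhere.

**Guarantees 2.** *For every MDP $\mathcal M$ and subset $S'$, an agent started with parameters $\epsilon,\delta$ satisfies the following.*

- *(Explore or exploit) With probability at least $1-\delta$, in its first $E(\mathcal M,\epsilon,\delta)$ episodes it visits a state outside $S'$ or finds an $\epsilon$-optimal policy for $\mathcal M$.*
- *(Cost) An episode of length $\ell$ takes time $T_{\rm e}(\mathcal M,\epsilon,\delta,\ell)$, including any initialisation.*

To apply this to a sound hypothesis $G$, we must say which MDP the agent faces. A candidate may stand for a state that is already safe, so reaching it need not mean leaving a subset of $S$. We therefore record one more bit. Let $b(h)=1$ if $h$ has reached a candidate of $G$, and $b(h)=0$ otherwise.

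While $b(h)=0$, the history is at the safe node $\alpha(h)$, so $\alpha(h)$ and the next symbol determine the next bit. Hence $h\mapsto(\alpha(h),b(h))$ is a Markov abstraction. Call its induced MDP $\mathcal M_G$, and let $S'$ consist of the pairs $(s,0)$ with $s$ safe. Leaving $S'$ now means exactly reaching a candidate.

We evaluate $E$ and $T_{\rm e}$ on $\mathcal M_G$, where the original writes $\mathcal M^\alpha$. The two MDPs have the same actions, rewards and episode lengths, and $\mathcal M_G$ has at most twice as many states. For the usual bounds, which are polynomial in these quantities, the difference is a constant factor.

### 4.3 Overall Approach

Given $\epsilon$ and $\delta$, set
$$N=N(\mathcal A),\qquad K=K(\mathcal A,\delta/2),\qquad \delta'=\frac{\delta}{2N},\qquad E=\max_G E(\mathcal M_G,\epsilon,\delta'),$$
$$T(\ell)=T_{\rm s}(\mathcal A,\delta/2,\ell)+\max_G T_{\rm e}(\mathcal M_G,\epsilon,\delta',\ell),$$
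where $G$ ranges over sound hypotheses. The algorithm takes the integers $N,K,E$ as inputs, and any upper bounds will do. The original algorithm needs only $N$. We impose $T$ as a time limit on the modules, which can only matter under an unsound hypothesis.

A *round* consists of $E$ episodes. It is *quiet* if none of them reaches a candidate and the hypothesis does not change.

**Algorithm 1.**

```
1  start the learner with parameter δ/2
2  draw J uniformly from {1, ..., K+1}
3  loop                                            (one round)
4      restart the agent with parameters ε, δ'
5      repeat E times
6          play an episode: the agent acts and learns at safe nodes,
           and actions are uniform once a candidate is reached
7          give the episode to the learner
8          if the hypothesis has changed, restart the agent
9      if this is the J-th quiet round, return its policy
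```

The *policy of a quiet round* tracks the history in the current hypothesis. It follows the policy found by the agent at safe nodes, and it acts uniformly once a candidate is reached. If the agent found no policy, it is uniform throughout.

Lines 6–8 are the loop body of [Ronca et al., 2022]. We add the restart in Line 4. Since their loop never returns, we also add the output rule in Lines 2 and 9.

**Theorem 1.** *Let $\mathcal P$ be any NMDP with a Markov abstraction, and let the modules satisfy Guarantees 1 and 2. For all $\epsilon>0$ and $\delta\in(0,1)$, Algorithm 1 returns an $\epsilon$-optimal policy for $\mathcal P$ with probability at least $1-\delta$. Its expected number of episodes is at most*
$$N\,(K+1)\,E,$$
*and it spends time $O(T(\ell))$ on an episode of length $\ell$.*

*Proof.* Let $m=K+1$. For the analysis, let the loop run forever, so that the run is independent of $J$. Let $Y$ be the index of the $m$-th quiet round.

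A round that is not quiet contains a change of hypothesis or an episode that reaches a candidate. By boundedness and Lemma 2,
$$\mathbb E[Y]\le m+(N-1)+(N-1)K=Nm. \tag{2}$$
The algorithm returns within $Y$ rounds, which proves the bound on episodes.

Call a round *bad* if it starts with a sound hypothesis $G$, it is quiet, and its policy is not $\epsilon$-optimal for $\mathcal P$. For as long as a round with a sound $G$ stays quiet, it is a fresh run of the agent in $\mathcal M_G$. So, by Guarantees 2 and Lemma 1, each round is bad with probability at most $\delta'$, whatever happened before it. The event $Y\ge t$ is determined before round $t$, and the returned round is uniform among the $m$ quiet rounds up to $Y$. Therefore
$$\Pr[\text{the returned round is bad}]=\frac1m\sum_{t\ge1}\Pr[Y\ge t\text{ and round }t\text{ is bad}]\le\frac{\delta'\,\mathbb E[Y]}{m}\le\frac\delta2. \tag{3}$$
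The only other way to fail is an unsound hypothesis, which has probability at most $\delta/2$.

Finally, each episode is processed once by each module, and the remaining work is linear in its length. ∎

Three consequences complete the comparison with the original statement.

**Worst-case liveness.** If $V_j\le K$ always holds, then the count in (2) holds almost surely, and so does the bound $N(K+1)E$.

**Total time.** Let $L$ bound the expected episode length under every policy. The original evaluates $T$ at $L$. This is justified when $T$ is non-decreasing and concave, for instance linear. Jensen's inequality then bounds the expected cost of each episode, given the past, by $O(T(L))$. The expected total time is thus $O\big(N(K+1)E\cdot T(L)\big)$.

**The original loop.** Line 4 serves only to make Guarantees 2 applicable at the start of each round. If one assumes that explore-or-exploit holds afresh from every point of the run, then Line 4 can be deleted. The same proof then applies to the unmodified loop of [Ronca et al., 2022], with $J$ only selecting the output.

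## 5 Evaluation of the Corrections

The examples below show why the printed statement has to be amended. They play no part in the proof of Theorem 1.

**The quotient is false.** The *distinguishability* of an automaton is the least distance between the distributions generated from two of its states. Suppose that the bounds have their usual form:

- $N$ depends only on the numbers of states and symbols;
- $E$ depends only on the size of the MDP, its reward range, its episode length, $\epsilon$ and $\delta$;
- $K$ tends to infinity as the distinguishability tends to zero.

The last property can always be arranged, since $K$ is an upper bound.

**Theorem 2.** *For bounds of this form, no algorithm solves Episodic RL with probability $1-\delta$ using $O(N\lceil E/K\rceil)$ episodes, even in expectation.*

*Proof.* Take actions $\{1,2\}$ and numbers $p,\mu\in(0,1)$. We define processes $\mathcal P_0,\mathcal P_1,\mathcal P_2$ that terminate at the third step. All observations and rewards are $0$, with two exceptions. In $\mathcal P_i$ with $i\ne0$, taking action $i$ at the first step pays $1$ with probability $p$. In all three processes, if the first action is $2$, then the second observation is $1$ with probability $\mu$.

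Each process has an abstraction with four states: one before the first step, one after each first action, and one after the second step. The two middle states generate distributions at total variation distance $\mu$. Set $\epsilon=p/4$ and $\delta=1/4$, and choose $\mu$ so small that $K\ge E$. Then (1) is a constant independent of $p$.

An $\epsilon$-optimal policy for $\mathcal P_i$, $i\ne 0$, starts with action $i$ with probability at least $3/4$. So no policy is $\epsilon$-optimal for both $\mathcal P_1$ and $\mathcal P_2$. Given an algorithm, choose $i\in\{1,2\}$ such that, when run on $\mathcal P_0$, it returns a policy $\epsilon$-optimal for $\mathcal P_i$ with probability at most $1/2$.

Suppose it plays $n$ episodes in expectation on $\mathcal P_i$. It then sees a non-zero reward with probability at most $np$. Every run without such a reward is at most as likely under $\mathcal P_i$ as under $\mathcal P_0$. Its success probability on $\mathcal P_i$ is therefore at most $1/2+np$. This forces $n\ge1/(4p)$, which is unbounded as $p\to0$. A bound required only on successful runs is excluded too, by stopping the algorithm at that bound. ∎

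**Restarts are needed, and the product is exact.** Consider a corridor $q_0,\dots,q_n$ with $n\ge2$ and a single observation. Action *stop* ends the episode. Action *go* advances one state, pays $1$ on entering $q_n$, and ends the episode if taken at $q_n$. Let $\epsilon=1/4$. One uniform action before $q_n$ limits the value to $1/2$, so a sound hypothesis yields an $\epsilon$-optimal policy only when $q_0,\dots,q_{n-1}$ are all safe.

Take a learner with a fixed sample size, which resolves a candidate after exactly $K\ge2$ visits and has $N=O(n)$. Take an agent satisfying Guarantees 2 with bound $E_0$, and modify it in two ways. After every restart, it first plays *stop* for $E_0$ episodes. After it has left $S'$ once, it plays *stop* until the next restart. Guarantees 2 still hold, with $E=2E_0$.

The original algorithm restarts the agent only when the hypothesis changes. Once $q_0$ is safe, the candidate for $q_1$ is then reached at most once, and the algorithm stalls forever. In Algorithm 1, each of the $(n-1)K$ visits needed for $q_1,\dots,q_{n-1}$ is preceded by its own $E_0$ idle episodes. This takes $\Omega(NKE)$ episodes, matching Theorem 1.

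**The bound must be an expectation.** On the corridor, let the learner discard its first $\lceil1/\delta\rceil$ episodes with probability $2\delta$, where $\delta\le1/2$. This raises $K$ by at most $3$. Yet it rules out any bound polynomial in $\ln(1/\delta)$ that holds with probability $1-\delta$.

**The second condition of Definition 1 is needed.** Take one action and one observation. Each step terminates with probability $1/2$. Otherwise it pays $1$ if the number of steps so far is a perfect square, and $0$ if not. The bit that records whether this number is a square satisfies the first condition. A finite automaton generating these episodes would have one possible continuation from each visited state, so its rewards would be eventually periodic. Hence there is no target automaton.

## 6 Conclusion and Future Work

The PAC guarantee for RL with Markov abstractions follows from one count. In expectation, at most $(N-1)(K+1)$ rounds fail to be quiet. This bounds the number of episodes, and it also bounds the probability that a random quiet round gives a poor policy.

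The product $NKE$ is exact only for this reduction with arbitrary modules. Restarts discard statistics that a particular agent, such as RMax, could keep. It would be useful to find a modular assumption under which the agent's learning cost is paid once for the whole run.
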